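# The Implicit Bias of Linear RNNs Can Reverse at Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear recurrent neural networks (RNNs) with a stable random initialization are believed to favor short memory. Emami et al. proved this at infinite width, where the network trains like a convolution with geometrically damped taps and needs time exponential in $T$ to learn lag $T$. We construct examples on which the same network behaves in the opposite way at finite width. The task is to recover a signal from its increments. At every width $n$ above a constant, gradient flow learns all $T$ lags in time $O(nT^2\log T)$, and the factor $n$ is necessary. Gradient descent with a stability projection learns them in polynomially many steps. The choice among interpolants also reverses: on data that admit a memoryless solution, the infinite-width model selects a short filter while the finite network selects a long one. The proofs use an exact Lyapunov function that remains valid far outside the kernel regime.

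## 1 Introduction

A sequence model can usually fit its training data in many ways, and the training algorithm decides how much of the past the fitted model uses. For RNNs, the usual expectation is that vanishing gradients settle this choice in favor of the recent past [BSF94].

Emami, Sahraee-Ardakan, Pandit, Rangan and Fletcher [ESP+21] made this precise for linear RNNs. With recurrent variance $\nu<1$ and width tending to infinity, the coefficient at lag $j$ moves at a speed of order at most $(j+1)\nu^j$. They conclude that long memory requires exponentially many gradient steps, and attribute the obstruction to the stability of the initialization.

This paper asks whether that conclusion extends to finite networks. A failure of the kernel approximation would not by itself answer the question, since a network might leave the kernel regime and still have short memory. We therefore follow training all the way to zero loss and determine what is learned.

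**Main Contributions:**

- We find a Lyapunov function for a dense linear RNN with all weights trained. On our tasks, the loss is one-point convex in the recurrent matrix, in the direction of a multiple of the identity, up to a term controlled by the readout gradient (Lemma 3.1).
- We show that gradient flow from the initialization of [ESP+21] learns an integrator over $T$ lags in time $O(nT^2\log T)$. Time of order $n$ is necessary for widths up to nearly $\nu^{-T}$. The bias bound of [ESP+21] thus cannot hold at any width below $\nu^{-T}/\mathrm{poly}(T)$ (Corollary 3.3).
- We show that projected gradient descent learns in polynomially many steps while the spectral radius never exceeds one (Theorem 3.4).
- We give a single training pair that both models fit, the infinite-width model with short memory and the finite network with long memory (Theorem 4.1 and Corollary 4.2).

**Prior Work.** The neural tangent kernel [JGH18] was computed for RNNs in [AWBB21, ESP+21]. Finite-width guarantees in this regime appear in [CE24] and, for linear RNNs, in [WWY+22]. The latter learns stable systems in polynomial time, but chooses the initial variance according to the decay rate of the target. Here $\nu$ is fixed and the target need not decay. Seleznova [Sel26] studies finite-width signal propagation at initialization.

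The closest result in technique is by Hardt, Ma and Recht [HMR18]. They prove weak quasi-convexity and convergence of projected stochastic gradient descent for a class of systems parameterized in companion form. We borrow the idea of combining a one-point inequality with a projection. Our inequality is different and concerns the dense parameterization in which the short-memory bias was found. Projections that keep an RNN stable are also used in [MH19].

Learning to integrate is studied in [FM21], mainly from zero recurrent weights, and in [BCPZ25, VR26] through approximate low-dimensional dynamics at small initialization. Bordelon et al. [BCPZ25] observe that a target pole outside the initial spectrum forces the network out of the kernel regime. To our knowledge, no earlier work proves that a dense network learns such a pole in polynomial time from a fixed-variance random initialization.

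Implicit bias can differ between kernel and non-kernel regimes in other models [WGL+20]. For linear RNNs, [CMG+23] proves extrapolation from balanced initialization, assuming convergence, and [KP26] studies experimentally how the learning rate selects a minimizer. Our comparison changes only the width.

## 2 Linear RNN, Convolutional Model and Task

**Linear RNNs.** We use the model of [ESP+21] with two input channels and one output:
$$h_t=\tfrac1{\sqrt n}Wh_{t-1}+Fx_t,\qquad \hat y_t=\tfrac1{\sqrt n}Ch_t,\qquad t=0,\dots,T-1,$$
where $h_{-1}=0$. The initial entries are independent, with law $\mathcal N(0,\nu)$ in $W$ and $\mathcal N(0,1)$ in $F$ and $C$. Put
$$A=W/\sqrt n,\qquad [f\ \ g]=F/\sqrt n,\qquad c=C^\top/\sqrt n,\qquad \phi=(A,f,g,c).$$
The impulse responses of the two channels are
$$L_j=\sqrt n\,c^\top A^jf,\qquad M_j=\sqrt n\,c^\top A^jg.$$

**Training.** Gradient descent acts on $(W,F,C)$ with learning rate $\eta$. After $\ell$ steps the training time is $\tau=\eta\ell$. Gradient flow is the limit $\eta\to0$ at fixed $\tau$. Gradients below are taken in $\phi$, so a step is $\phi\mapsto\phi-(\eta/n)\nabla\mathcal E$, where $\mathcal E$ is the loss. The flow is
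$$d\phi/ds=-\nabla\mathcal E,\qquad s=\tau/n.$$
We write $\|\cdot\|$ for the operator norm of a matrix and for the Euclidean norm of a vector or of $\phi$.

**Scaled Convolutional Model.** For fixed $T$ and $n\to\infty$, the RNN trains like the linear model with parameters $\theta$ and
$$(L_j,M_j)=\sqrt{\rho_j}\,\theta_j,\qquad \rho_j=2\nu^j+j\nu^{j-1},$$
started from independent $L_j,M_j\sim\mathcal N(0,\nu^j)$ [ESP+21, Section 3]. In this limit, [ESP+21, Theorem 4.1] gives, for all small learning rates,
$$|L_j(\tau)-L_j(0)|\le B\rho_j\tau. \tag{1}$$

**The Integration Task.** Fix $\lambda\in[-1,1]$, $\varepsilon\ge0$ and target signals $y_1,\dots,y_N\in\mathbb R^T$, extended by zero to negative times. The inputs and the loss are
$$x_{i,t}=(y_{i,t}-\lambda y_{i,t-1},\ \varepsilon y_{i,t-1}),\qquad \mathcal E=\frac1{2Z}\sum_{i,t}(\hat y_{i,t}-y_{i,t})^2,$$
where $Z>0$ is a normalization. The integrator $L_j=\lambda^j$, $M_j=0$ has zero loss. If $\varepsilon=0$, the problem has a single input. If $\varepsilon>0$, there is also a memoryless solution, with $L_0=1$, $M_0=\lambda/\varepsilon$ and all other coefficients zero.

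Define $r\in\mathbb R^T$ by
$$r_0=L_0-1,\qquad r_j=L_j-\lambda L_{j-1}+\varepsilon M_{j-1}\quad(j\ge1). \tag{2}$$
Then $\hat y_{i,t}-y_{i,t}=\sum_jr_jy_{i,t-j}$, so
$$\mathcal E=\tfrac12r^\top\Sigma r,\qquad \Sigma_{jk}=Z^{-1}\sum_{i,t}y_{i,t-j}\,y_{i,t-k}.$$

**Admissible Data.** Let $e_0=(1,0,\dots,0)^\top$. Define $G$ by $(Gr)_0=0$ and $(Gr)_j=jr_j-\lambda(j-1)r_{j-1}$ for $j\ge1$. We call the data *admissible* if $0\prec\Sigma\preceq2I$ and
$$r^\top\Sigma Gr+(e_0^\top\Sigma r)^2\ge\tfrac14r^\top\Sigma r\qquad\text{for all }r\in\mathbb R^T. \tag{3}$$
Let $\kappa$ be the smallest constant with $\|r\|_1^2\le\kappa\,r^\top\Sigma r$ for all $r$. Solving the recursion (2) gives
$$|L_j-\lambda^j|\le\sqrt{2\kappa\mathcal E}+\varepsilon\sum_{i<j}|M_i|. \tag{4}$$

**Proposition 2.1.** *The following data are admissible for every $\lambda\in[-1,1]$.*

*(a) The pulse: $N=Z=1$ and $y_1=(1,0,\dots,0)$. Here $\Sigma=I$ and $\kappa=T$.*

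*(b) With probability at least $1-\delta$, signals made of independent uniform signs, with $Z=NT$ and $N\ge100T^3(1+\log T)^2/\delta$. Here $\kappa\le2T(1+\log T)$.*

*Proof.* See Appendix B.1. ∎

**Standing Assumptions.** Fix $\nu,\delta\in(0,1)$ and $a\in(\sqrt\nu,1)$. The letter $K$ denotes sufficiently large constants that depend only on $\nu,\delta,a$ and may change from line to line. Throughout, the data are admissible, $T\ge2$, $n\ge K$ and $\varepsilon\le1/K$. Each theorem and corollary holds with probability at least $1-\delta$ over the initialization of the model concerned. The minimum width does not depend on $T$.

## 3 Learning Time at Finite Width

### 3.1 A Lyapunov Function

The analysis rests on two directional derivatives of the loss and a potential built from them:
$$p=\langle\nabla_A\mathcal E,A-\lambda I\rangle+\langle\nabla_g\mathcal E,g\rangle,\qquad q=\langle\nabla_c\mathcal E,c\rangle,$$
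$$V=\tfrac12\|A-\lambda I\|_F^2+\tfrac12\|g\|^2+8\|c\|^2\mathcal E.$$

**Lemma 3.1.** *At every $\phi$ and every width,*
$$p+2q^2\ge\tfrac12\mathcal E-8\mathcal E^2. \tag{5}$$
*Along gradient flow, $dV/ds\le-\mathcal E/4$ whenever $\mathcal E\le1/400$.*

*Proof.* See Appendix B.2. ∎

The direction $A-\lambda I$ commutes with $A$. Differentiating along it expresses the change in the residual through the residual itself, so no factor $\nu^j$ appears. The loss threshold $1/400$ is a constant, and Appendix C shows that the network reaches it in bounded time by fitting a bounded number of lags.

### 3.2 Gradient Flow

**Theorem 3.2.** *Train the RNN by gradient flow.*

*(a) For every $\tau>0$,*
$$\mathcal E(\tau)\le\frac{Kn}{\tau}\min\{n,\ T\log(e+\tau/n)\}.$$

*(b) For $\tau\le n/K$ and every $j$, we have $|L_j(\tau)|\le K\sqrt n\,a^j$.*

*Proof.* See Appendix B.3. ∎

The simplest case is the pulse with $\lambda=1$ and $\varepsilon=0$. It consists of one scalar training pair,
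$$x=(1,-1,0,\dots,0),\qquad y=(1,0,\dots,0).$$

**Corollary 3.3.** *For this pair and $T\ge K$, let $\tau^*$ be the first time at which gradient flow satisfies $\max_{j<T}|L_j-1|\le1/4$.*

*(a) For the convolutional model, $\tau^*\ge\nu^{-T}/(KT)$.*

*(b) For the RNN, $\tau^*\le KnT^2\log T$. If $n\le a^{-2T}/K$, then also $\tau^*\ge n/K$.*

*(c) If (1) holds for the RNN of width $n$, then $Bn\ge\nu^{-T}/(KT^3\log T)$.*

*Proof.* See Appendix B.3. ∎

Since $a$ may be arbitrarily close to $\sqrt\nu$, part (b) determines the learning time up to a polynomial in $T$, for widths from a constant to nearly $\nu^{-T}$. On this task, learning is exponentially slow only when the network is exponentially wide.

### 3.3 Gradient Descent

To count steps we need a learning rate that is not too small, and hence a bound on the powers of $A$. Let $A^0$ be the initial matrix and set
$$P=\sum_{j\ge0}(A^{0\top})^j(A^0)^j,\qquad \mathcal S=\{A:A^\top PA\preceq P\}.$$
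The set $\mathcal S$ is convex, and its members have spectral radius at most one. *Projected gradient descent* replaces $A$ after each step by the nearest point of $\mathcal S$ in Frobenius norm. The set contains a ball of constant radius around $A^0$, so the projection is inactive in the kernel regime. For $\nu<1/4$ one may instead take $P=I$, which clips singular values at one.

**Theorem 3.4.** *Fix a horizon $\tau_{\max}\ge1$, put $\Lambda=n\log(e+\tau_{\max})$, and let $\eta\le1/(KT^3\Lambda^2)$. Whenever $0<\eta\ell\le\tau_{\max}$, step $\ell$ of projected gradient descent satisfies*
$$\mathcal E\le\frac{Kn^2}{\eta\ell},\qquad \max_{j<T}|L_j-\lambda^j|\le Kn\left(\sqrt{\frac{\kappa}{\eta\ell}}+\varepsilon T\sqrt\Lambda\right).$$

*Proof.* See Appendix B.4. ∎

For the pair in Corollary 3.3, all $T$ lags are learned to accuracy $1/4$ in $O(n^4T^4\log^2(nT))$ steps.

## 4 Implicit Bias at Finite Width

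When $\varepsilon=0$, the data determine $L_0,\dots,L_{T-1}$, and the models differ only in speed. When $\varepsilon>0$, there are many exact solutions, and training must select one.

**Theorem 4.1.** *Let $\lambda=1$ and $0<\varepsilon\le T^{-1/2}$. For both models, gradient flow converges to a point of zero loss.*

*(a) The limit of the convolutional model satisfies, for all $j<T$,*
$$|L_j|\le K\left(\sqrt{\rho_j}+\sqrt{\rho_{T-1}}/\varepsilon\right),\qquad \varepsilon|M_j|\le K\sqrt{\rho_j}.$$

*(b) The limit of the RNN satisfies, for all $j<T$,*
$$|L_j-1|\le\varepsilon(Kn)^{1+j/2}.$$

*Proof.* See Appendix B.5. ∎

**Corollary 4.2.** *Consider the pulse with $\lambda=1$ and $T\ge K$.*

*(a) Let $\varepsilon=\nu^{T/4}$ and run gradient flow to convergence. The convolutional model has $|L_j|\le K\nu^{j/5}$ for all $j<T$. The RNN has $|L_j-1|\le\nu^{T/8}$ whenever $j+2\le T/(K\log n)$.*

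*(b) Let $\varepsilon=(nT)^{-2}$. Train the convolutional model by gradient descent and the RNN by projected gradient descent. There are a common learning rate and a common number of steps, polynomial in $n$ and $T$, after which both losses are at most $K(nT)^{-2}$ and, for all $j<T$,*
$$|L_j^{\rm conv}|\le K(nT)^2\sqrt{\rho_j},\qquad |L_j^{\rm RNN}-1|\le K/\sqrt T.$$

*Proof.* See Appendix B.5. ∎

To interpret this, test each trained model on a unit impulse in the first channel. In part (a), the convolutional model forgets the impulse after a constant number of time steps. An RNN of polynomial width holds it for $\Omega(T/\log T)$ time steps, although the training data can be fitted with no memory. In part (b), the two memory lengths are $O(\log(nT))$ and $T$.

Informally, using the faint second channel costs training time of order $\varepsilon^{-2}$. Building an integrator costs about $\nu^{-T}$ at infinite width, but only $n\,\mathrm{poly}(T)$ at width $n$. Our choices of $\varepsilon$ place the first cost between the other two when the width is polynomial.

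## 5 Conclusion

The short-memory bias proved in [ESP+21] cannot be extended to finite widths uniformly in training time. There are data on which a stably initialized network learns long memory in polynomial time and prefers it to a memoryless solution. This is consistent with the theorems of [ESP+21], which send the width to infinity first.

Our results concern first-order targets and data satisfying (3). They do not show that every long filter is easy to learn. The polynomial step count and the reversal over all $T$ lags use the projection. Without it we prove the statements for gradient flow, where the reversal covers $\Omega(T/\log n)$ lags. Whether unprojected gradient descent tolerates an inverse-polynomial learning rate on these tasks remains open.

## A Background on Random Matrices and Gradient Methods

We use three known facts.

**Powers of a random matrix** [BY86]. If $W$ is $n\times n$ with independent $\mathcal N(0,\nu)$ entries, then for each fixed $k$ and $u>0$, the probability that $\|(W/\sqrt n)^k\|\le(k+1)\nu^{k/2}+u$ tends to one as $n\to\infty$.

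**Łojasiewicz's theorem** (see [AMA05]). Every bounded trajectory of the gradient flow of a real-analytic function converges.

**Least squares.** Let $\mathcal E$ be a nonnegative convex quadratic with $\mathcal E(\theta^\flat)=0$. Under gradient flow, or gradient descent with $\eta\le1/\|\nabla^2\mathcal E\|$, the parameters converge, $\|\theta-\theta^\flat\|$ is nonincreasing, and $\mathcal E(\tau)\le\|\theta^0-\theta^\flat\|^2/(2\tau)$.

For the RNN flow, $d\mathcal E/ds=-\|\nabla\mathcal E\|^2$ and Cauchy–Schwarz give
$$\|\phi(s)-\phi^0\|^2\le s\,\mathcal E(\phi^0). \tag{6}$$
In particular, the flow exists for all time.

## B Proofs

Statements about the randomly initialized RNN are proved on the event of Lemma C.1.

### B.1 Proof of Proposition 2.1

Let $1=w_0\ge\dots\ge w_{T-1}>0$ and $w_T=0$, and write $\langle u,v\rangle_w=\sum_jw_ju_jv_j$. Since $|\lambda r_jr_{j-1}|\le(r_j^2+r_{j-1}^2)/2$,
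$$\langle r,Gr\rangle_w\ge\frac12\sum_{j\ge1}\big((j+1)w_j-jw_{j+1}\big)r_j^2\ge\frac12\sum_{j\ge1}w_jr_j^2.$$
Monotonicity of the weights also gives $\|Gr\|_w\le2T\|r\|_w$.

Put $d=1/(10T)$ and suppose that
$$|u^\top\Sigma v-\langle u,v\rangle_w|\le d\|u\|_w\|v\|_w\qquad\text{for all }u,v. \tag{7}$$
Then $(e_0^\top\Sigma r)^2\ge r_0^2/2-d^2\|r\|_w^2$. The left side of (3) is therefore at least
$$\left(\tfrac12-2Td-d^2\right)\|r\|_w^2\ge\tfrac{1+d}4\|r\|_w^2\ge\tfrac14r^\top\Sigma r.$$
Moreover $0\prec\Sigma\preceq2I$, and Cauchy–Schwarz gives $\kappa\le(1-d)^{-1}\sum_{j<T}w_j^{-1}$.

For the pulse, $\Sigma=I$, so (7) holds with $w_j=1$, and $\kappa=T$.

For random signs take $w_j=1-j/T=\Sigma_{jj}$, so that $\sum_{j<T}w_j^{-1}\le T(1+\log T)$. Each off-diagonal entry of $NT\Sigma$ is a sum of at most $NT$ orthogonal random signs. Hence
$$\mathbb E\sum_{j\ne k}\frac{\Sigma_{jk}^2}{w_jw_k}\le\frac{T(1+\log T)^2}{N}\le\delta d^2.$$
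By Markov's inequality, (7) holds with probability at least $1-\delta$. ∎

### B.2 Proof of Lemma 3.1

For $j\ge1$,
$$r_j=\sqrt n\,c^\top A^{j-1}v,\qquad v=(A-\lambda I)f+\varepsilon g.$$
Differentiate in the direction $(A-\lambda I,0,g,0)$. The derivative of $v$ is $v$. For $j\ge2$, the derivative of $A^{j-1}$ is $(j-1)A^{j-2}(A-\lambda I)$. Thus, for all $j\ge1$, the derivative of $r_j$ is
$$(j-1)(r_j-\lambda r_{j-1})+r_j=(Gr)_j.$$
The derivative of $r_0$ is zero, so $p=r^\top\Sigma Gr$.

The vector $r+e_0$ is linear in $c$, so $q=r^\top\Sigma(r+e_0)=2\mathcal E+e_0^\top\Sigma r$. Condition (3) now reads
$$p+(q-2\mathcal E)^2\ge\mathcal E/2,$$
which implies (5).

Along the flow, using $q^2\le\|c\|^2\|\nabla\mathcal E\|^2$ and $16|q|\mathcal E\le6q^2+11\mathcal E^2$,
$$\frac{dV}{ds}=-p-16q\mathcal E-8\|c\|^2\|\nabla\mathcal E\|^2\le-p-2q^2+11\mathcal E^2\le-\tfrac12\mathcal E+19\mathcal E^2.$$
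This is at most $-\mathcal E/4$ when $\mathcal E\le1/400$. ∎

### B.3 Proofs of Theorem 3.2 and Corollary 3.3

**Integrating the Loss.** By Lemma C.2, at some time $\tau_1\le K$ we have $\mathcal E\le1/400$ and $\|A\|,\|f\|,\|g\|,\|c\|\le3$. Measure $s$ from this time and let $J(s)=\int_0^s\mathcal E\,du$. The loss is nonincreasing, so Lemma 3.1 applies from then on and gives
$$J(s)\le4\big(V(0)-V(s)\big)\le4V(0)\le Kn. \tag{8}$$

**Replacing the Width by the Sequence Length.** Let $R(s)=\int_0^s\|\nabla\mathcal E\|\,du$. Cauchy–Schwarz and integration by parts give
$$R(s)^2\le\log(1+s)\int_0^s(1+u)\|\nabla\mathcal E\|^2du\le\log(1+s)\,(1+J(s)).$$
The columns of $\nabla_A\mathcal E$ lie in the span of $(A^\top)^ic$ for $0\le i\le T-2$. Its nuclear norm is therefore at most $\sqrt T\|\nabla\mathcal E\|$. By convexity of the first term of $V$ and nonnegativity of the others,
$$V(0)-V(s)\le5+\langle A(0)-\lambda I,\,A(0)-A(s)\rangle\le5+4\sqrt T\,R(s).$$
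Substituting into (8) yields
$$1+J\le21+16\sqrt{T\log(1+s)\,(1+J)},$$
and so $J(s)\le KT\log(e+s)$.

Since $\mathcal E(s)\le J(s)/s$, this bound and (8) prove part (a) for $\tau\ge2\tau_1$, where $s\ge\tau/(2n)$. For smaller $\tau$, part (a) follows from $\mathcal E(\phi^0)\le K$.

**The Lower Bound.** By (6), the flow stays in the ball $\mathcal B$ of Lemma C.1 while $\tau\le n/K$. In that ball $|L_j|\le K\sqrt n\,a^j$. This proves part (b).

**The Corollary.** In the convolutional model, Markov's inequality gives $\mathcal E(0)\le K$ and $|L_{T-1}(0)|\le1/4$ with probability at least $1-\delta$. For the pulse,
$$|dL_{T-1}/d\tau|=\rho_{T-1}|r_{T-1}|\le\rho_{T-1}\sqrt{2\mathcal E(0)}.$$
Since $\rho_{T-1}\le KT\nu^T$, part (a) follows.

For the RNN, Theorem 3.2(a) gives $\mathcal E\le1/(32T)$ at time $KnT^2\log T$. Then (4) gives the upper bound in (b). The lower bound is Theorem 3.2(b) at $j=T-1$.

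Finally, $|L_{T-1}(0)|\le1/4$ by Lemma C.1(ii). Thus (1) at time $\tau^*$ requires $1/2\le B\rho_{T-1}\tau^*$, which proves (c). ∎

### B.4 Proof of Theorem 3.4

**The Constraint Set.** By Lemma C.1(i), $I\preceq P\preceq\Gamma^2I$ for a constant $\Gamma$. We have
$$\mathcal S=\{A:\|P^{1/2}AP^{-1/2}\|\le1\}.$$
Hence $\mathcal S$ is closed and convex, contains $\lambda I$, and satisfies $\|A^j\|\le\Gamma$ for all $A\in\mathcal S$ and all $j$.

Since $A^{0\top}PA^0=P-I$, we have $\|P^{1/2}A^0P^{-1/2}\|\le1-1/(2\Gamma^2)$. So $\mathcal S$ contains every $A$ with $\|A-A^0\|\le1/(2\Gamma^3)$. For $\nu<1/4$ and $P=I$, a ball of constant radius is contained in $\mathcal S$ with probability tending to one, by Appendix A with $k=1$.

The projection is therefore inactive during the phase described in Lemma C.2. Number the iterates from the end of that phase. Then $\mathcal E_0\le1/400$, the three vectors $f,g,c$ have norm at most $3$, and $V_0\le K_1n$ for a constant $K_1$.

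**Smoothness.** Put $\beta=K_2\sqrt\Lambda\ge3$, with $K_2$ chosen below, and consider the convex set
$$\Omega=\{\phi:A\in\mathcal S,\ \|f\|,\|g\|,\|c\|\le\beta+1\}.$$
On $\Omega$, the product rule bounds the derivative of order $k\in\{0,1,2\}$ of each $r_j$ by $K\sqrt n\,\beta^2T^k$. Thus, on $\Omega$,
$$\|\nabla^2\mathcal E\|\le H,\qquad\|\nabla\mathcal E\|^2\le H\mathcal E,\qquad H=KnT^3\beta^4.$$
The hypothesis on $\eta$ ensures that $\gamma=\eta/n$ satisfies $\gamma\le1$ and $\gamma H\le1/4$.

**One Step.** Suppose an iterate has $\mathcal E\le1/400$ and vector norms at most $\beta$. Let $\Delta=\phi_+-\phi$ be the next step. Then $\|\Delta\|\le\gamma\sqrt{H\mathcal E}\le1$, so $\phi_+\in\Omega$. The projection inequality $\langle\nabla\mathcal E,\Delta\rangle\le-\|\Delta\|^2/\gamma$ and smoothness give
$$\mathcal E-\mathcal E_+\ge\|\Delta\|^2/(2\gamma). \tag{9}$$
The vector $c$ is not projected. Hence $\|c\|^2(\mathcal E-\mathcal E_+)\ge\gamma q^2/2$ and $\|c_+\|^2-\|c\|^2\le2\gamma|q|+\gamma\mathcal E/4$. It follows that
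$$\|c_+\|^2\mathcal E_+-\|c\|^2\mathcal E\le\gamma\left(-\tfrac12q^2+2|q|\mathcal E+\tfrac14\mathcal E^2\right)\le\gamma\left(-\tfrac14q^2+\tfrac{17}4\mathcal E^2\right).$$
Projection does not increase the distance to $\lambda I$. So the first two terms of $V$ together change by at most $-\gamma p+\gamma^2\|\nabla\mathcal E\|^2/2\le-\gamma p+\gamma\mathcal E/8$. Adding these bounds and using (5),
$$V_+-V\le-\gamma\left(p+2q^2-\tfrac18\mathcal E-34\mathcal E^2\right)\le-\gamma\left(\tfrac38\mathcal E-42\mathcal E^2\right)\le-\tfrac14\gamma\mathcal E. \tag{10}$$

**Induction.** Suppose the one-step hypotheses hold at iterates $0,\dots,m-1$, where $\eta m\le\tau_{\max}$. By (10), $\gamma\sum_{k<m}\mathcal E_k\le4K_1n$. Cauchy–Schwarz, (9) and summation by parts give
$$\begin{aligned}\Big(\sum_{k<m}\|\Delta_k\|\Big)^2&\le\sum_{k<m}\frac{\gamma}{1+\gamma k}\ \sum_{k<m}2(1+\gamma k)(\mathcal E_k-\mathcal E_{k+1})\\&\le2\big(1+\log(1+\tau_{\max})\big)(1+4K_1n).\end{aligned}$$
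Choose $K_2$, depending only on $K_1$, so that this is at most $(\beta-3)^2$. The vector norms at iterate $m$ are then at most $\beta$, and $\mathcal E_m\le1/400$ by (9). This closes the induction.

The loss is nonincreasing, so $\mathcal E_m\le4K_1n^2/(\eta m)$. The initial phase takes time at most $K$ and has loss at most $K$, so including it changes only the constant. Finally, $\|g\|^2\le2V_0$ and $\|c\|\le\beta$ give $|M_j|\le Kn\sqrt\Lambda$, a bound that also holds in the initial phase. Now apply (4). ∎

### B.5 Proofs of Theorem 4.1 and Corollary 4.2

**The Convolutional Model.** Since $\rho_0=2$, the memoryless solution $\theta^\flat$ has $\|\theta^\flat\|\le1/\varepsilon$. Also $\mathbb E\|\theta^0\|^2\le T\le\varepsilon^{-2}$, so $\|\theta^0\|\le K/\varepsilon$ with probability at least $1-\delta$. The Hessian of the loss has norm at most $K$.

By Appendix A, gradient flow and gradient descent with $\eta\le1/K$ converge and satisfy $\|\theta\|\le K/\varepsilon$ throughout. Thus, at all times,
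$$|L_j|,\ |M_j|\le K\sqrt{\rho_j}/\varepsilon,\qquad\mathcal E(\tau)\le K/(\varepsilon^2\tau). \tag{11}$$
In the limit $r=0$, so
$$L_j=L_{T-1}+\varepsilon\sum_{i=j}^{T-2}M_i.$$
Since $\sum_{i\ge j}\sqrt{\rho_i}\le K\sqrt{\rho_j}$, part (a) of the theorem follows.

**Convergence of the RNN.** We use a conservation law of the familiar balancedness type (compare [DHL18, CMG+23]). The loss is invariant under
$$(A,f,g,c)\mapsto(SAS^{-1},Sf,Sg,S^{-\top}c).$$
Differentiating at $S=I$ gives
$$(\nabla_A\mathcal E)A^\top-A^\top\nabla_A\mathcal E+(\nabla_f\mathcal E)f^\top+(\nabla_g\mathcal E)g^\top-c(\nabla_c\mathcal E)^\top=0.$$
Adding the transpose shows that the flow conserves
$$Q=AA^\top-A^\top A+ff^\top+gg^\top-cc^\top.$$
At initialization $\|Q\|\le K$. After time $\tau_1$ we have $V\le Kn$, so $\|A\|^2,\|g\|^2\le Kn$. Evaluating $c^\top Qc$ gives
$$\|c\|^4\le Kn\|c\|^2+L_0^2/n. \tag{12}$$
By (4), $L_0$ is bounded along the flow, and hence so is $c$. The identity $\|f\|^2=\operatorname{tr}Q+\|c\|^2-\|g\|^2$ bounds $f$. The flow therefore converges by Łojasiewicz's theorem, and its limit has zero loss by Theorem 3.2(a).

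**The RNN Limit.** In the limit $L_0=1$, so (12) gives $\|c\|^2\le Kn$. Thus
$$|M_i|\le\sqrt n\,\|c\|\,\|g\|\,\|A\|^i\le(Kn)^{(i+3)/2}.$$
Summing in (4) proves part (b) of the theorem.

**The Corollary.** For (a), substitute $\varepsilon=\nu^{T/4}$ into Theorem 4.1 and use $\rho_j\le K(j+1)\nu^j$. The stated range of $j$ ensures $(Kn)^{1+j/2}\le\nu^{-T/8}$.

For (b), take $\tau_{\max}=(nT)^6$, $\eta=1/(KT^3\Lambda^2)$ and $\ell=\lfloor\tau_{\max}/\eta\rfloor$. The claims for the convolutional model follow from (11). Those for the RNN follow from Theorem 3.4 with $\kappa=T$, because
$$n\varepsilon T\sqrt\Lambda\le K\sqrt{\frac{\log(nT)}{nT^2}}\le\frac K{\sqrt T}.\qquad∎$$

## C Training Near the Random Initialization

**Lemma C.1.** *There is a constant $d_0>0$ such that, with probability at least $1-\delta$, the following hold for all $T$, all $\lambda\in[-1,1]$ and all $\varepsilon\le1/K$.*

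*(i) On $\mathcal B=\{\phi:\|\phi-\phi^0\|\le d_0\}$, we have $\|A\|,\|f\|,\|g\|,\|c\|\le3$ and $\|A^j\|\le Ka^j$ for all $j\ge0$.*

*(ii) The initial responses satisfy $\sum_{j\ge0}a^{-j}\big((L_j^0)^2+(M_j^0)^2\big)\le K$. In particular, $\mathcal E(\phi^0)\le K$.*

*(iii) There is $\phi^*$ with $\|\phi^*-\phi^0\|\le K/\sqrt n$ and $\|r(\phi^*)\|\le1/100$.*

*Proof.* (i) Choose $k$ with $(k+1)\nu^{k/2}<a^k/2$. By Appendix A and the law of large numbers, with probability tending to one, $\|(A^0)^k\|\le a^k/2$ and all four initial norms are at most $2$. Take $d_0\le1$ with $k3^{k-1}d_0\le a^k/2$. Telescoping gives $\|A^k\|\le a^k$ on $\mathcal B$, and hence $\|A^j\|\le(3/a)^ka^j$.

(ii) Condition on $A^0,f^0,g^0$ satisfying these bounds. Then $L_j^0$ and $M_j^0$ are centered Gaussians with variance at most $Ka^{2j}$. Markov's inequality gives the claim with failure probability at most $\delta/2$.

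(iii) Write $u_j=(A^0)^jf^0$. We first show that, for fixed $i$ and $j$,
$$\langle u_i,u_j\rangle\to\nu^i\mathbf 1_{i=j}\quad\text{in probability}. \tag{13}$$
This is the Gaussian conditioning argument also used in [ESP+21]. Let $v_0,v_1,\dots$ be the Gram–Schmidt orthonormalization of $u_0,u_1,\dots$. Given $f^0$ and $A^0v_0,\dots,A^0v_{i-1}$, the vector $v_i$ is determined and $A^0v_i\sim\mathcal N(0,\nu I/n)$. Thus $\|A^0v_i-\sqrt\nu\,v_{i+1}\|\to0$ in probability. By induction $\|u_i-\nu^{i/2}v_i\|\to0$ in probability, which gives (13).

Fix an integer $m$ and let $b_j=\lambda^j\max(1-j/m,0)$. Obtain $\phi^*$ from $\phi^0$ by changing only the readout:
$$c^*=c^0+\frac1{\sqrt n}\sum_{i<m}(b_i-L_i^0)\,\nu^{-i}u_i.$$
By (i) and (ii), $\|c^*-c^0\|\le K_m/\sqrt n$ and $\|M(\phi^*)\|_{\ell^2}\le K_m$, where $K_m$ may also depend on $m$. Furthermore,
$$L_j(\phi^*)=b_j+\mathbf 1_{j\ge m}L_j^0+\xi_j,\qquad|\xi_j|\le K_m\sum_{i<m}\big|\langle u_i,u_j\rangle-\nu^i\mathbf 1_{i=j}\big|.$$
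The bound on $\xi_j$ does not depend on $\lambda$ or $T$. It tends to zero in probability by (13), and is at most $K_ma^j$ on the event in (i). So its $\ell^2$ norm tends to zero in probability.

Now $b_0=1$, and $b_j-\lambda b_{j-1}$ equals $-\lambda^j/m$ for $1\le j\le m$ and vanishes for $j>m$. By (2) and (ii),
$$\|r(\phi^*)\|\le m^{-1/2}+Ka^{m/2}+2\|\xi\|_{\ell^2}+\varepsilon K_m.$$
Choose $m$, then the upper bound on $\varepsilon$, and then the lower bound on $n$. The right side is then at most $1/100$, with total failure probability at most $\delta$. ∎

The last lemma is a standard comparison argument near initialization, as used for example in [WWY+22]. We include it because its constants must be independent of $T$.

**Lemma C.2.** *On the event of Lemma C.1, gradient flow and gradient descent with $\eta\le1/K$ reach $\mathcal E\le1/400$ at a time $\tau_1\le K$. Up to and including that time, $\|\phi-\phi^0\|\le K/\sqrt n$ and $\mathcal E\le K$.*

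*Proof.* On $\mathcal B$, the first two derivatives of $L_j$ and $M_j$ are bounded by $K\sqrt n\,(j+1)^2a^j$. Hence $\|Dr\|,\|D^2r\|\le K\sqrt n$ there, uniformly in $T$.

Let $\mathcal B^*$ be the closed ball with center $\phi^*$ and radius $\|\phi^0-\phi^*\|$. For $n\ge K$ it lies in $\mathcal B$. On $\mathcal B^*$ we have $\mathcal E\le K$ and $\|\nabla\mathcal E\|^2\le Kn\mathcal E$. Taylor's theorem gives
$$Dr(\phi)[\phi-\phi^*]=r(\phi)+z,\qquad\|z\|\le\frac1{100}+\frac K{\sqrt n}.$$
Write $\|v\|_\Sigma^2=v^\top\Sigma v$. For $n\ge K$ we have $\|z\|_\Sigma\le1/30$. If $\mathcal E>1/400$, then $\|r\|_\Sigma>1/15$, and so
$$\langle\nabla\mathcal E,\phi-\phi^*\rangle\ge\|r\|_\Sigma^2-\tfrac1{30}\|r\|_\Sigma\ge\mathcal E.$$
While $\mathcal E>1/400$, the flow therefore decreases $\|\phi-\phi^*\|^2$ at rate at least $2\mathcal E/n$ per unit of $\tau$. A gradient step decreases it by at least $(2\eta-K\eta^2)\mathcal E/n\ge\eta\mathcal E/n$. Both trajectories stay in $\mathcal B^*$. The squared distance starts below $K/n$, so the loss reaches $1/400$ within time $K$. ∎
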